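# Mountain Passes under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moré and Munson compute mountain passes of discretized variational problems with an elastic string that has few breakpoints, and accept the result if its Morse index is one. We determine when these two steps survive mesh refinement. We treat the Sobolev-subcritical problem $-\Delta u=|u|^{p-1}u$ on a Lipschitz domain in $\mathbb R^d$, $d\ge2$, that is $C^1$, polyhedral, or planar and piecewise $C^1$. The discretization uses linear elements with vertex quadrature on quasi-uniform meshes. If steps are measured in the discrete $L^2$ norm and the length bound is large enough, the optimal value of the string converges uniformly in the mesh if and only if $p\le1+4/d$. On the class of meshes whose stiffness matrices are uniformly irreducible M-matrices, index one guarantees subsequential convergence to a solution if and only if $p\le1+2/(d-2+\alpha)$, where $\alpha$ is the largest corner exponent of the domain. The index test already fails for the cubic problem on a square with the Union Jack mesh.

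## 1 Introduction

The mountain-pass theorem of Ambrosetti and Rabinowitz [2] provides a nontrivial solution of the Lane–Emden problem

$$-\Delta u=|u|^{p-1}u\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D,\tag{1.1}$$

on a bounded domain $\mathcal D\subset\mathbb R^d$ whenever $p>1$ and $(d-2)p<d+2$. We assume these inequalities, and $d\ge2$, throughout.

Moré and Munson [19] compute such solutions by discretizing first. Their elastic string algorithm minimizes the largest value of the discrete energy over a chain of $m$ breakpoints with bounded steps. They refine the highest breakpoint by Newton's method and then check that the Hessian has exactly one negative eigenvalue. The procedure is attractive because small values of $m$ work in practice and the final check is cheap. Their theory, however, concerns a fixed function, and their experiments use about 400 nodes. We ask whether a fixed number of breakpoints still suffices, and whether index one still identifies an approximate solution of (1.1), as the mesh is refined.

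We answer both questions for the domains and quasi-uniform meshes of Section 2, and find two critical exponents. With steps measured in the discrete $L^2$ norm and a large enough length bound, the optimal value of the string has error $O(m^{-2})$, uniformly in the mesh, if

$$p\le1+\frac4d.\tag{1.2}$$

For larger $p$ the string can avoid the barrier by growing a spike at the scale of the mesh. The number of breakpoints that prevents this has order $n^{1/2-2/(d(p-1))}$ on a mesh with $n$ nodes, and we identify it up to a factor $1+o(1)$.

For the index test we use *monotone* meshes, which satisfy a uniform discrete strong maximum principle. Index one guarantees subsequential convergence on all families of such meshes if and only if

$$p\le p_{\mathcal D}=1+\frac2{d-2+\alpha}.\tag{1.3}$$

Here $\alpha$ is the largest degree of a positive homogeneous harmonic function that vanishes on the boundary of a tangent cone of $\mathcal D$. Thus $p_{\mathcal D}=(d+1)/(d-1)$ for a $C^1$ domain, and $p_{\mathcal D}=1+2\vartheta/\pi$ for a polygon with smallest angle $\vartheta$. The first variational problem solved in [19], with $p=3$ on a square, is at the endpoint of (1.2) and violates (1.3).

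Convergence results for related algorithms, such as those of Lewis and Pang [15], Van Koten and Luskin [20], and Liu, Chen, and Ortner [16], also concern a fixed function. The exponent in (1.2) is the mass-critical exponent of the nonlinear Schrödinger equation; see Weinstein [22, 23] for the continuous and lattice problems. To our knowledge it has not been connected with mountain-pass algorithms.

For the differential equation on a smooth domain, Bahri and Lions [3] showed that a bound on the Morse index bounds the solution for every subcritical $p$. Our results show that the discrete analogue has a smaller range. The exponent in (1.3) goes back to Brezis and Turner [4] and, for domains with corners, to McKenna and Reichel [17].

The closest discrete result is due to McKenna, Reichel, and Verbitsky [18]. They bound positive finite difference solutions on uniform grids in a box for $p<d/(d-1)$, in the maximum norm and for more general nonlinearities than ours. They expect blow-up for some larger exponents, citing computations in [11]. Further bounds and Liouville theorems for lattices appear in [7, 10, 21], subcritical solutions on $\mathbb Z^d$ in [8], and spurious finite element solutions at the Sobolev exponent in [5]. We know of no earlier sharp result for unstructured meshes on general domains, or for the index test.

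Section 2 describes the discretization, and Section 3 analyzes the elastic string. Section 4 develops estimates in cones that replace the explicit harmonic functions available on a lattice. These estimates give the sufficiency of (1.3) in Section 5 and its necessity in Section 6, where one additional interior node creates a spurious mountain pass. Section 7 gives explicit examples on uniform grids.

## 2 Discrete Variational Problems

We assume that $\mathcal D$ is a bounded, connected Lipschitz domain that is $C^1$, polyhedral, or planar and piecewise $C^1$. Its tangent cones are epigraphs of positively homogeneous Lipschitz functions, and only finitely many are noncongruent. If $r\to0$ and $\operatorname{dist}(y,\mathcal D)=O(r)$, then a subsequence of $(\mathcal D-y)/r$ converges locally to $\mathbb R^d$ or to a congruent copy of a tangent cone.

For a tangent cone $\mathcal C$, let $\alpha(\mathcal C)>0$ be the degree of the positive homogeneous harmonic function that vanishes on $\partial\mathcal C$. The largest of these degrees is $\alpha$. Since half-spaces occur, $\alpha\ge1$.

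A *$K$-mesh of width $\tau$* is a conforming triangulation of a polyhedral set $\mathcal D_\tau$ such that every simplex has diameter at most $\tau$ and contains a ball of radius $\tau/K$, and

$$\{x\in\mathcal D:\operatorname{dist}(x,\partial\mathcal D)>K\tau\}\subset\mathcal D_\tau\subset\{x:\operatorname{dist}(x,\mathcal D)\le K\tau\}.$$

Positive constants $c$ and $C$ may depend on $\mathcal D$, $K$, $p$, and the fixed parameters of a statement, but not on the mesh. The width $\tau$ is always assumed small in terms of the same data.

Let $x_1,\dots,x_n$ be the interior nodes and $\varphi_i$ their hat functions. We identify $u\in\mathbb R^n$ with $\sum u_i\varphi_i$, extended by zero. We write $I$ for nodal interpolation and $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. Set

$$a_{ij}=\int\nabla\varphi_i\cdot\nabla\varphi_j,\qquad\omega_i=\int\varphi_i,\qquad(u,v)=\sum\omega_iu_iv_i,\qquad|u|_2=(u,u)^{1/2}.$$

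With $A=(a_{ij})$, the discrete energy is

$$f(u)=\tfrac12u^TAu-\frac{N(u)}{p+1},\qquad N(u)=\sum\omega_i|u_i|^{p+1}.$$

This function has the form studied in [19, Section 3]. We denote its gradient with respect to $(\cdot,\cdot)$ by $f'$. Two exponents recur:

$$\beta=\frac2{p-1}>\frac{d-2}2,\qquad\theta=\frac{d(p-1)}2<p+1.$$

The sum $\sum\omega_i|u_i|^q$ is comparable to $\int|u|^q$, simplex by simplex. The Sobolev, Gagliardo–Nirenberg, and inverse inequalities therefore give

$$N(u)\le C\|\nabla u\|^{p+1},\qquad N(u)\le C\|\nabla u\|^\theta|u|_2^{p+1-\theta},\qquad\|\nabla u\|\le C\tau^{-1}|u|_2.\tag{2.1}$$

By the inequalities of Hölder and Young, for every $\eta>0$,

$$\sum\omega_i|u_i|^{p-1}s_i^2\le\eta\|\nabla s\|^2+C_\eta N(u)^{(p-1)/(p+1-\theta)}|s|_2^2.\tag{2.2}$$

The power of $N(u)$ is at most one exactly when (1.2) holds.

Let $\gamma$ be the minimum of $f$ on the Nehari manifold $\mathcal N=\{u\ne0:\|\nabla u\|^2=N(u)\}$. A point of $\mathcal N$ maximizes $f$ on its ray. The first inequality in (2.1), and interpolation of a fixed bump function, show that $c\le\gamma\le C$.

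The following standard compactness result reduces convergence to a bound.

**Lemma 2.1** *Consider $K$-meshes with $\tau\to0$, and functions $u$ on them with $\|\nabla u\|\le C$ and $|f'(u)|_2\to0$. Then a subsequence converges in $H^1(\mathbb R^d)$ to a weak solution of* (1.1).

*Proof.* A subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit $u^*$ vanishes outside $\mathcal D$, so $u^*\in H^1_0(\mathcal D)$. Let $\bar u$ equal $u_i$ on the barycentric dual cell of $x_i$, which has measure $\omega_i$. Then $\|\bar u-u\|\le C\tau$, and $\bar u$ is bounded in $L^q$ for some $q>p+1$. Hence $\bar u\to u^*$ in $L^{p+1}$. Testing $f'(u)$ with $I\psi$ for $\psi\in C_c^\infty(\mathcal D)$ shows that $u^*$ solves (1.1). Testing with $u$ gives $\|\nabla u\|^2\to\int|u^*|^{p+1}=\|\nabla u^*\|^2$. ■

## 3 The Elastic String Algorithm

We take the endpoints $u^0=0$ and $u^{m+1}=u_b$, where $u_b\ne0$, $f(u_b)\le0$, and $\|\nabla u_b\|\le K$. Given a length bound $L$, set $h=L/(m+1)$ and $s_k=u^{k+1}-u^k$. The elastic string problem is

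$$\nu_m=\min\Big\{\max_{1\le k\le m}f(u^k):|s_k|_2\le h,\ 0\le k\le m\Big\}.\tag{3.1}$$

When the weights $\omega_i$ are equal, $|\cdot|_2$ is a multiple of the Euclidean norm used in [19]. In general it is equivalent to $\tau^{d/2}$ times that norm, and the proofs below apply to either choice.

The behavior of (3.1) is governed by the width of the barrier at its foot,

$$\kappa=\min\{|z|_2:z\ne0,\ f(z)\le0\}.$$

Since $f(ts)\ge0$ when $|ts|_2\le\kappa$, every $s$ satisfies

$$\frac{N(s)}{p+1}\le\frac12\Big(\frac{|s|_2}\kappa\Big)^{p-1}\|\nabla s\|^2.\tag{3.2}$$

**Lemma 3.1** *If $p\le1+4/d$, then $\kappa\ge c$. If $p>1+4/d$, then $c\tau^{d/2-\beta}\le\kappa\le C\tau^{d/2-\beta}$, and a minimizer $z$ satisfies $\|\nabla z\|^2\ge c\tau^{d-2-2\beta}$.*

*Proof.* By (2.1), a minimizer satisfies $\|\nabla z\|\ge c$ and

$$1\le C\|\nabla z\|^{\theta-2}\kappa^{p+1-\theta}.$$

If $\theta\le2$, this gives $\kappa\ge c$. If $\theta>2$, the inverse inequality gives $\kappa^{p-1}\ge c\tau^{\theta-2}$, which is the stated lower bound. The upper bound holds because $f(C\tau^{-\beta}\varphi_i)\le0$ for large $C$. Inserting the upper bound in the display proves the last assertion. ■

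The next result shows that, for $p>1+4/d$, the optimal value changes abruptly at $h=\kappa$.

**Theorem 3.2** *There is an $L_0$, independent of the $K$-mesh, such that $\nu_m\le\gamma$ for $L\ge L_0$. Moreover, for each $\epsilon\in(0,1)$ the following hold.*

*(i) If $h\le(1-\epsilon)\kappa$, then the value $\nu$ of every feasible string satisfies $\max\{\nu,0\}\ge\gamma-Ch^2$.*

*(ii) If $p>1+4/d$, $L\ge L_0$, $m\ge3$, and $h\ge(1+\epsilon)\kappa$, then $\nu_m\le C-c\tau^{d-2-2\beta}$.*

*Proof.* Let $u^*$ minimize $f$ on $\mathcal N$, with its sign chosen so that $(u^*,u_b)\ge0$. By (2.1), $|u^*|_2\ge c$ and $|u_b|_2\ge c$. Thus every convex combination $v$ of these two points has $N(v)\ge c$ and $\|\nabla v\|\le C$, and so $f(Rv)\le0$ for a fixed $R\ge1$. The polygonal path through $0$, $Ru^*$, $Ru_b$, $u_b$ has bounded length, and $f\le\gamma$ along it. Take for $L_0$ a bound on this length and on $2|u_b|_2$. Equally spaced breakpoints on the path show that $\nu_m\le\gamma$.

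For (i) we may assume that $\nu\le\gamma$. The set

$$W=\{0\}\cup\{u:\|\nabla u\|^2>N(u)\}$$

is open, has its boundary in $\mathcal N$, and does not contain $u_b$. In particular, $\gamma$ is the mountain-pass level between $0$ and $u_b$. Choose consecutive points $u\in W$ and $u+s\notin W$ of the string. Since $u\in W$ and $f(u)\le\gamma$, we have $\|\nabla u\|\le C$. Young's inequality and (3.2) give

$$\gamma\ge f(u+s)\ge\tfrac12\big[(1-\eta)-(1+\eta)(1-\epsilon)^{p-1}\big]\|\nabla s\|^2-C_\eta.$$

Taking $\eta$ small shows that $\|\nabla s\|\le C$. Hence $N$ is bounded on the segment from $u$ to $u+s$, and (2.2) shows that the second derivative of $t\mapsto f(u+ts)$ is at least $-Ch^2$ on $[0,1]$. The segment meets $\mathcal N$, so

$$\gamma\le\max\{f(u),f(u+s)\}+Ch^2\le\max\{\nu,0\}+Ch^2.$$

For (ii), let $z$ attain $\kappa$ and set

$$u^k=(1+\epsilon)z+\frac{k-1}{m-1}\,u_b,\qquad1\le k\le m.$$

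This string is feasible. Since $f(z)\le0$, Young's inequality gives

$$f(u^k)\le\tfrac12\big[(1+\eta)(1+\epsilon)^2-(1-\eta)(1+\epsilon)^{p+1}\big]\|\nabla z\|^2+C_\eta.$$

The bracket is negative for small $\eta$, and Lemma 3.1 completes the proof. ■

Fix $L\ge L_0$. If (1.2) holds, then $\gamma-Cm^{-2}\le\nu_m\le\gamma$ for all $m$ beyond a mesh-independent threshold. Otherwise $\nu_m\to-\infty$ as $\tau\to0$ for every fixed $m\ge3$, and the transition occurs at $m+1=L/\kappa$, which has order $n^{1/2-\beta/d}$. The proof also suggests a remedy. If steps are measured by $\|\nabla s_k\|$, the bound on $\nabla s$ is automatic, and the error is $O(m^{-2})$ for every subcritical $p$.

An optimization code returns a Kuhn–Tucker point, which need not be a global minimizer. By [19, Section 4], such a point with value $\nu$ has multipliers $\lambda_k,\mu_k\ge0$ with

$$\lambda_kf'(u^k)=\mu_ks_k-\mu_{k-1}s_{k-1},\qquad\sum_{k=1}^m\lambda_k=1,\tag{3.3}$$

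where $\lambda_k=0$ unless $f(u^k)=\nu$, and $\mu_k=0$ unless $|s_k|_2=h$. The algorithm enlarges $L$ when all the $\mu_k$ are positive, so we consider points at which some $\mu_k$ vanishes. Let $l$ be the number of positive $\lambda_k$. The convergence theory in [19] assumes that $l$ is bounded; the following result does not.

**Theorem 3.3** *Let $p\le1+4/d$, and fix $L$ and $\bar\nu$. There are $m_0$ and $C$, independent of the $K$-mesh, with the following property. If $m\ge m_0$, then every Kuhn–Tucker point with $\nu\le\bar\nu$ and some $\mu_k=0$ has a breakpoint $u$ with*

$$f(u)=\nu\ge\gamma-Ch^2,\qquad\|\nabla u\|\le C,\qquad|f'(u)|_2\le C\,l^{1/2}/m\le Cm^{-1/2}.$$

*Proof.* For large $m$, Lemma 3.1 and Theorem 3.2 give $\nu\ge\gamma-Ch^2>0$. Write $N_k=N(u^k)$. If $\lambda_k>0$ and $s$ is $s_k$ or $-s_{k-1}$, then $f(u^k+s)\le f(u^k)$. Taylor's formula, (2.2), and (3.2) yield, for small $h$,

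$$(f'(u^k),s)\le-\tfrac12\|\nabla s\|^2+C\sum\omega_i|u^k_i|^{p-1}s_i^2+CN(s)\le C(1+N_k)h^2.\tag{3.4}$$

As in [19, Lemma 5.4], we multiply (3.3) by $s_k$ and by $-s_{k-1}$, and obtain $|\mu_k-\mu_{k-1}|\le C\lambda_k(1+N_k)$. Since one multiplier vanishes, $\bar\mu=\max\mu_k$ satisfies

$$\bar\mu\le C(1+\bar N),\qquad\bar N=\sum\lambda_kN_k.$$

We next multiply (3.3) by $u^k$ and sum by parts. Since $(f'(u),u)=2f(u)-\frac{p-1}{p+1}N(u)$,

$$\frac{p-1}{p+1}\bar N=2\nu+\sum_{k=0}^m\mu_k|s_k|_2^2-\mu_m(s_m,u_b)\le2\bar\nu+2Lh\bar\mu.$$

For small $h$, the last two displays bound both $\bar N$ and $\bar\mu$.

The indices with $N_k\le2\bar N$ carry at least half of $\sum\lambda_k$, so one of them has $\lambda_k\ge1/(2l)$. For this index $\|\nabla u^k\|^2=2\nu+2N_k/(p+1)\le C$. Finally, multiplying (3.3) by $f'(u^k)$ and using (3.4) gives $\lambda_k|f'(u^k)|_2^2\le Ch^2$. ■

By Lemma 2.1, these breakpoints converge along a subsequence to a nontrivial solution of (1.1) as $m\to\infty$ and $\tau\to0$, with no relation required between the two limits.

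## 4 Weighted Estimates in Cones

The analysis of the index test requires the exact decay rate of discrete potentials near a corner. Our starting point is Hardy's inequality for functions in $H^1$ supported in the closure of a tangent cone $\mathcal C$, which follows by separation of variables:

$$\sigma(\mathcal C)\,\big\|z/|x|\big\|\le\|\nabla z\|,\qquad\sigma(\mathcal C)=\alpha(\mathcal C)+\frac{d-2}2.\tag{4.1}$$

We combine it with a discrete form of Agmon's weighted estimate [1]. In this section a mesh need only satisfy the size and shape conditions on its simplices. For $\Lambda\ge2$, set $\rho(x)=(|x|^2+\Lambda^2\tau^2)^{1/2}$.

**Lemma 4.1** *Let $V$ be spanned by some of the $\varphi_i$, and let $w=e^\ell$, where $|\nabla\ell|\le K_1/\rho$ and $|\nabla^2\ell|\le K_1/\rho^2$. Assume that*

$$\|z/\rho\|\le K_1\|\nabla z\|,\qquad\|z\nabla\ell\|\le(1-1/K_1)\|\nabla z\|,\qquad z\in V.$$

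*If $\Lambda$ is large in terms of $d$, $K$, and $K_1$, then for $z\in V$,*

$$\int\nabla I(z/w)\cdot\nabla I(wz)\ge c\|\nabla z\|^2,\qquad\|w^{-1}\nabla I(wz)\|\le C\|\nabla z\|.$$

*Proof.* On a simplex $T$, the function $z$ is affine, and $\rho$ and $w$ vary by bounded factors. The gradient of the interpolation error of $w^{\pm1}z$ is thus at most

$$C\tau w^{\pm1}\big(\rho^{-2}\max_T|z|+\rho^{-1}|\nabla z|\big).$$

Since $\tau\le\rho/\Lambda$, we have $w^{\mp1}\nabla I(w^{\pm1}z)=\nabla z\pm z\nabla\ell+e_\pm$ with $\|e_\pm\|\le C\Lambda^{-1}\|\nabla z\|$. This proves the second inequality. The integral in the first is at least $\|\nabla z\|^2-\|z\nabla\ell\|^2-C\Lambda^{-1}\|\nabla z\|^2$. ■

Let $\Omega=\mathcal C\cap B(0,2)$, which is a Lipschitz domain, and let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. We use two known results. The boundary Harnack principle [12] states that two positive harmonic functions vanishing on an open part of a Lipschitz boundary, and normalized at an interior point, are uniformly comparable near compact subsets of that part. The regularity theory of [13], with Hardy's inequality in $L^q$, provides a $q>2$ such that

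$$\|y/\delta\|_{L^q(\Omega)}\le C\|\Delta y\|_{L^2(\Omega)},\qquad y\in H^1_0(\Omega).\tag{4.2}$$

Choose a ball $B$, centered at a unit vector and of radius at most $1/8$, whose concentric double $B'$ has its closure in $\mathcal C$. The balls $2^{-k}B'$ are disjoint. The next result supplies a test function that loses only a constant factor over any number of scales.

**Lemma 4.2** *Assume that the mesh covers $\overline\Omega$ and that $a_{ij}\le0$ for $i\ne j$. Let $E\subset B$ be measurable with $|E|\ge|B|/2$. There is a finite element function $v\ge0$ with $\sum\omega_iv_i\le C$ and $(Av)_i\le\int_E\varphi_i$ for all $i$, such that*

$$\sum_{i\in J}\omega_iv_i\ge c\,2^{-k(\alpha(\mathcal C)+d)}$$

*whenever $k\ge0$, $2^k\tau\le\epsilon_0$, and $J$ is a set of nodes in $2^{-k}B'$ with $\sum_J\omega_i\ge|2^{-k}B|/(2d+2)$. The positive constants $\epsilon_0,c,C$ depend only on $\mathcal C$, $B$, and $K$.*

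*Proof.* Write $a=\alpha(\mathcal C)$ and $\sigma=\sigma(\mathcal C)$. Let $y\in H^1_0(\Omega)$ solve $-\Delta y=1_E$. On compact subsets of $\Omega$, $y$ lies between positive constants independent of $E$. Comparison with the homogeneous harmonic function by the boundary Harnack principle gives

$$y\le C|x|^a\ \text{ in }\Omega,\qquad y\ge c\,2^{-ka}\ \text{ in }2^{-k}B'.\tag{4.3}$$

For $r\le1/4$, the function $r^{-a}y(rx)$ is harmonic and uniformly bounded in $\mathcal C\cap B(0,3)$, and it vanishes on $\partial\mathcal C$. We multiply it by a cutoff function and apply Caccioppoli's inequality and (4.2). For larger $r$ we apply (4.2) to $y$. Thus

$$\|y/\delta\|_{L^q(\Omega\cap B(0,r))}\le Cr^{a-1+d/q},\qquad0<r\le2.\tag{4.4}$$

Let $V$ be spanned by the $\varphi_i$ with $x_i\in\Omega$ and $\delta(x_i)>4\tau$, and let $v$ be the Ritz projection of $y$ onto $V$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $v\ge0$. We have $(Av)_i=\int_E\varphi_i$ at the nodes of $V$, and $(Av)_i\le0$ at the others. Also $\|\nabla v\|\le C$, which bounds $\sum\omega_iv_i$.

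Let $\tilde y\in V$ agree with $y$ at the nodes of $V$. We claim that

$$|\nabla(y-\tilde y)|\le C\min\{1,\tau/\delta\}^{1/2}\,y/\delta\quad\text{in }\Omega.$$

Where $\delta>5\tau$, this follows from the interior $C^{1,1/2}$ estimate and Harnack's inequality. Elsewhere both gradients are at most $Cy/\delta$, because $\tilde y$ vanishes unless $\delta>3\tau$. Hölder's inequality and (4.4) now give

$$\int_{\Omega\cap B(0,r)}|\nabla(y-\tilde y)|^2\le Cr^{2\sigma}(\tau/r)^{1-2/q},\qquad\tau\le r\le2.$$

Fix $\eta$ with $0<\eta<\min\{\sigma,\frac12-\frac1q\}$, and let $w=\rho^{\eta-\sigma}$. Summing over dyadic $r$ gives $\|w\nabla(y-\tilde y)\|\le C\tau^\eta$. By (4.1), Lemma 4.1 applies. With $z=I(w(v-\tilde y))$, Galerkin orthogonality yields

$$c\|\nabla z\|^2\le\int\nabla(v-\tilde y)\cdot\nabla I(wz)=\int\nabla(y-\tilde y)\cdot\nabla I(wz)\le C\tau^\eta\|\nabla z\|.$$

Hence $\|z/\rho\|\le C\tau^\eta$. If $r=2^{-k}$ and $\tau/r$ is small, the nodes in $rB'$ are nodes of $V$, and

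$$\sum_{x_i\in rB'}\omega_i\,(v_i-y(x_i))^2\le C(\tau/r)^{2\eta}r^{2a+d}.$$

By (4.3) and the Cauchy–Schwarz inequality, $\sum_J\omega_iv_i\ge(c-C\epsilon_0^\eta)r^{a+d}$. We choose $\epsilon_0$ small. ■

## 5 Index Analysis: Small Exponents

We call a $K$-mesh *monotone* if it satisfies two conditions. First, $a_{ij}\le0$ for distinct interior nodes. Second, any two interior nodes $x,x'$ are joined by a chain of at most $K(1+|x-x'|/\tau)$ edges between interior nodes, each with $-a_{ij}\ge\tau^{d-2}/K$. In the plane, every Delaunay triangulation satisfies the first condition.

We begin with a bound for nonnegative solutions of a wider class of equations. The proof combines the rescaling method of Gidas and Spruck [9] with a test function argument. The corresponding continuous Liouville theorem in cones can be found in [14].

**Theorem 5.1** *Let $p\le p_{\mathcal D}$. If $u\ge0$ satisfies*

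$$\omega_i(u_i^p/K-K)\le(Au)_i\le K\omega_i(u_i^p+1),\qquad1\le i\le n,\tag{5.1}$$

*on a monotone $K$-mesh, then $\|\nabla u\|\le C$.*

*Proof.* Suppose that $\|\nabla u\|\to\infty$ along a sequence of meshes and solutions. We suppress the index of the sequence and pass to subsequences freely.

The upper inequality in (5.1) implies that $\int u^{p+1}\to\infty$. Since $\beta(p+1)>d$, there are radii $r\to0$ such that

$$r^{\beta(p+1)-d}\max_y\int_{B(y,r)}u^{p+1}=1.$$

Let $y$ attain the maximum. The lower inequality in (5.1) and $(Au)_i\le a_{ii}u_i$ give $u\le C\tau^{-\beta}$. Hence $t=\tau/r$ is bounded. The function $U(x)=r^\beta u(y+rx)$ is defined on a mesh of width $t$, and with the matrix and weights of that mesh,

$$\omega_i(U_i^p/K-o(1))\le(AU)_i\le\omega_i(KU_i^p+o(1)).\tag{5.2}$$

The integral of $U^{p+1}$ is at most one on every unit ball, with equality on a fixed one.

The rescaled domains converge to a set $\mathcal D_\infty$ that is $\mathbb R^d$ or a cone. Choose in $\mathcal D_\infty$ a congruent copy $\mathcal C$ of a tangent cone at distance more than $1+K\sup t$ from the complement, and move the origin to its vertex. The meshes eventually cover a neighborhood of any bounded part of $\overline{\mathcal C}$. Take $B$ and $\epsilon_0$ as in Lemma 4.2, and fix $k_0$ with $2^{-k_0}\sup t\le\epsilon_0$. For $k\ge k_0$, let $M_k$ be a median of $2^{k\beta}U$ on $2^kB$ with respect to Lebesgue measure.

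We first show that $M_{k_0}$ stays away from zero. If $t\ge c$, then $U\ge c$ at some node in a fixed bounded set. By (5.2),

$$a_{ii}U_i\ge-a_{ij}U_j-o(1)\omega_i,\qquad j\ne i.$$

A positive lower bound therefore spreads, along chains of bounded length, to all nodes in $2^{k_0}B'$.

If $t\to0$, we use the identity

$$\|\nabla I(\zeta U)\|^2=\sum_i\zeta_i^2U_i(AU)_i-\tfrac12\sum_{i,j}a_{ij}(\zeta_i-\zeta_j)^2U_iU_j.\tag{5.3}$$

For a smooth cutoff function $\zeta$, the right side is bounded by (5.2) and the local bound on $\int U^{p+1}$. Thus $U$ is bounded in $H^1_{\rm loc}$ and converges in $L^{p+1}_{\rm loc}$. The limit is nonzero, nonnegative, zero outside $\mathcal D_\infty$, and superharmonic in the connected set $\mathcal D_\infty$. It has a positive lower bound on $2^{k_0}B$, which proves the claim.

Now fix $j\ge k_0$ and consider $\tilde U(x)=2^{j\beta}U(2^jx)$, which also satisfies (5.2) on its mesh. Apply Lemma 4.2 with $E=\{x\in B:\tilde U(x)\le M_j\}$. Then

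$$\frac1K\sum\omega_i\tilde U_i^pv_i-o(1)\le\tilde U^TAv\le\int_E\tilde U\le|B|M_j.$$

For $k_0\le k\le j$, we have $\tilde U\ge2^{(j-k)\beta}M_k$ on half of $2^{k-j}B$. Each point of this half lies in a simplex with a vertex where the same inequality holds. These vertices lie in $2^{k-j}B'$. Since $\omega_i=|\operatorname{supp}\varphi_i|/(d+1)$, they form an admissible set $J$ in Lemma 4.2. Hence

$$\sum_{k=k_0}^j2^{(j-k)(\beta p-\alpha(\mathcal C)-d)}M_k^p\le CM_j+o(1),$$

with $C$ independent of $j$. The hypothesis $p\le p_{\mathcal D}$ says that $\beta p\ge\alpha+d$, so all the coefficients are at least one. In particular each $M_j$ is bounded along the sequence. The limits $\bar M_k$ along a diagonal subsequence satisfy

$$\sum_{k=k_0}^j\bar M_k^p\le C\bar M_j,\qquad j\ge k_0.$$

The last term of the sum shows that $\bar M_j^{p-1}\le C$. The series therefore converges, so $\bar M_j\to0$. The same inequality then forces $\bar M_{k_0}=0$, a contradiction. ■

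**Theorem 5.2** *Let $p\le p_{\mathcal D}$. Every sequence of critical points of $f$ with Morse index one, on monotone $K$-meshes with $\tau\to0$, has a subsequence that converges in $H^1$ to a nontrivial solution of* (1.1) *of one sign.*

*Proof.* Suppose that a critical point $u$ changes sign. Let $v_i=\zeta_iu_i$, where $\zeta$ is constant on $\{u_i>0\}$ and on $\{u_i\le0\}$. In (5.3), applied to $u$, every term of the double sum is nonnegative. Therefore

$$v^T\nabla^2f(u)\,v\le(1-p)\sum\omega_i|u_i|^{p-1}v_i^2.$$

The Hessian is thus negative definite on a two-dimensional space. It follows that a critical point of index one has one sign, and Theorem 5.1 applies to $u$ or $-u$. Since the origin has index zero, $u\in\mathcal N$ and $\|\nabla u\|\ge c$. Lemma 2.1 completes the proof. ■

## 6 Index Analysis: Large Exponents

We now show that (1.3) is sharp. We insert a node that is weakly coupled to the rest of the mesh and carries a spike. The condition $p>p_{\mathcal D}$ makes the tail of the spike decay fast enough to be a small perturbation.

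A *boundary simplex* has one facet, its base, on $\partial\mathcal D_\tau$, and an interior node as its apex. Two boundary simplices form a *convex pair* if they share their apex and a facet, and their dihedral angles $\vartheta_1,\vartheta_2$ along the intersection of the bases satisfy $\vartheta_1+\vartheta_2\le\pi-1/K$.

**Theorem 6.1** *Let $x_*\in\partial\mathcal D$ have tangent cone $\mathcal C$, and let $p>1+2/(d-2+\alpha(\mathcal C))$. Consider a monotone $K$-mesh, and assume one of the following.*

*(a) There is a boundary simplex within distance $K\tau$ of $x_*$, and $p>(d+1)/(d-1)$.*

*(b) There is a convex pair within distance $K\tau$ of $x_*$.*

*Then a subdivision of these simplices with one new interior node gives a monotone $K'$-mesh on which $f$ has a positive, nondegenerate critical point $u$ of Morse index one with*

$$f(u)\ge c\,\tau^{d-2-2\beta}.$$

*The constants $K'$ and $c$ depend only on $\mathcal D$, $x_*$, $K$, and $p$.*

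*Proof.* We take $x_*=0$ and first construct a weight. The hypothesis on $p$ allows us to choose $\sigma$ and $\sigma'$ with

$$0<\beta-\frac{d-2}2<\sigma<\sigma'<\sigma(\mathcal C).\tag{6.1}$$

In a fixed neighborhood of the origin, $\mathcal D_\tau$ lies in a translate by $O(\tau)$ of a slightly wider cone. This cone can be taken to be the image of $\mathcal C$ under a homogeneous bi-Lipschitz map with constants close to one. Hence (4.1) gives $\sigma'\|\zeta z/\rho\|\le\|\nabla(\zeta z)\|$ for large $\Lambda$, all finite element functions $z$, and all cutoff functions $\zeta$ supported in that neighborhood.

A fixed $\zeta$ and Poincaré's inequality give $\|z/\rho\|\le C\|\nabla z\|$. A logarithmic cutoff, with $|x||\nabla\zeta|$ small, then gives a fixed $r_1>0$ such that

$$\sigma\|z/\rho\|_{L^2(B(0,r_1))}\le(1-c)\|\nabla z\|.$$

Let $w$ be a smooth function of $\rho$ that equals $(\rho/\tau)^\sigma$ for $\rho\le r_1/2$, is constant for $\rho\ge r_1$, and satisfies $0\le\rho w'/w\le\sigma$. Lemma 4.1 applies to $w$. We now rescale so that $\tau=1$. Then $w$ is comparable to $\rho^\sigma$ on the mesh.

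We next describe the subdivision. Let $x_1$ be the apex, and let $t\in(0,\frac12)$.

In case (a), let $R$ be the base shrunk by the factor $t$ about its barycenter $g$. Extend $R$ to a triangulation of the base with no new vertices on its relative boundary, using a fixed pattern on a reference simplex. Join this triangulation to $x_1$, and let $S=\operatorname{conv}(R,x_1)$.

In case (b), let $R$ be the intersection of the bases and $g$ its barycenter. Each base has one vertex $P$ outside $R$. Make a stellar subdivision of that base at $P'=g+t(P-g)$, and join it to $x_1$. Let $S$ be the union of the two simplices $\operatorname{conv}(R,P',x_1)$.

In both cases, insert $x_0=(1-\lambda)g+\lambda x_1$, with $0<\lambda<1$, by a stellar subdivision of $\operatorname{conv}(R,x_1)$. The resulting mesh is conforming. Let $\xi_1,\dots,\xi_k$ be the barycentric coordinates of the vertices of $R$ in the simplices of $S$, and let $\varphi_1$ be the old hat function. The new hat function is supported in $S$, where

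$$\varphi_0=\min\Big\{\frac{\varphi_1}\lambda,\frac{k\xi_1}{1-\lambda},\dots,\frac{k\xi_k}{1-\lambda}\Big\}.$$

The first term is active on the fraction $\lambda$ of each simplex of $S$, and each other term on the fraction $(1-\lambda)/k$. Therefore

$$a_0=\|\nabla\varphi_0\|^2=\frac{A_1}\lambda+\frac{A_2}{1-\lambda},\qquad A_1=\int_S|\nabla\varphi_1|^2,\quad A_2=k\sum_i\int_S|\nabla\xi_i|^2.$$

The hat function of $x_1$ becomes $\varphi_1-\lambda\varphi_0$. The other interior hat functions vanish on $S$ and do not change. Thus the old off-diagonal entries are unchanged, and the only new one is $-b$, where

$$b=\lambda a_0-G,\qquad G=\int\nabla\varphi_1\cdot\nabla\varphi_0.$$

In case (a), $G=0$ because $\varphi_1$ is affine on $S$. Take $\lambda=t^2$. Then $A_1$ and $\omega_0=\int\varphi_0$ have order $t^{d-1}$, and $A_2\le Ct^{d-3}$. Hence $a_0$ has order $t^{d-3}$, and $b$ has order $t^{d-1}$.

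In case (b), integration by parts leaves only the common facet, and

$$G=\frac{|R|(\cot\vartheta_1+\cot\vartheta_2)}{d(d-1)}\ge c,$$

with $|R|=1$ if $d=2$. Since $A_1\le Ct$, we can fix $t$ so that $A_1\le G/2$. As $b=A_1-G+A_2\lambda/(1-\lambda)$, every $b\in(0,1]$ is attained with $\lambda$ in a fixed compact subset of $(0,1)$.

Set $X=(a_0/\omega_0)^{1/(p-1)}$. In both cases we can make $bX$ and $b^2/a_0$ as small as we wish, with $b>0$. In case (a) they have orders $t^{d-1-\beta}$ and $t^{d+1}$, and $\beta<d-1$. In case (b) we take $b$ small. Once this choice is fixed, the new mesh is a monotone $K'$-mesh.

Let $A'$ and $\omega_i'$ be the new stiffness matrix and weights, restricted to the old interior nodes. For vectors $v$ on these nodes, define $\|v\|_w=\|\nabla I(wv)\|$. In case (a) we interpolate on the old mesh, and note that $A'=A+\lambda^2a_0e_1e_1^T$ and $\omega_i'\le\omega_i$. In case (b) we interpolate on the new mesh, whose shape constant does not depend on $b$. Lemma 4.1 gives

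$$\sum_iw(x_i)^2v_i(A'v)_i\ge c\|v\|_w^2,\tag{6.2}$$

with $c$ independent of the small parameter.

Sobolev's inequality on the dyadic shell where $\rho$ is comparable to $r$ bounds the integral of $|z|^{p+1}$ there by $Cr^{(p-1)(\beta-(d-2)/2)}(\|\nabla z\|+\|z/\rho\|)^{p+1}$. By (6.1), it follows that $\int w^{1-p}|z|^{p+1}\le C\|\nabla z\|^{p+1}$. Hölder's inequality then gives

$$\sum\omega_i'|v_i|^{p-1}|y_iz_i|\le C\|v\|_w^{p-1}\|\nabla y\|\|\nabla z\|.\tag{6.3}$$

The equations for a positive critical point $u=(u_0,v)$ are

$$A'v=bu_0e_1+(\omega_i'|v_i|^p)_i,\qquad a_0u_0-bv_1-\omega_0u_0^p=0.\tag{6.4}$$

Let $0<u_0\le X$. We have $w(x_1)^2|v_1|\le C\|v\|_w$. Thus, if $bX$ is small, (6.2) and (6.3) show that the first equation defines a contraction on a ball $\|v\|_w\le Cbu_0$. Its fixed point depends continuously on $u_0$. It is positive because $A'$ is an irreducible M-matrix. By (6.3), the matrix $A'-p\operatorname{diag}(\omega_i'v_i^{p-1})$ is positive definite.

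Since $0<v_1\le Cbu_0$, the left side of the second equation in (6.4) is negative at $u_0=X$. At $u_0=2^{-1/(p-1)}X$ it is at least $(a_0/2-Cb^2)u_0>0$. We obtain a solution with $u_0$ between these values.

The Hessian at this solution is positive definite on the hyperplane $\{u_0=0\}$, and $u^T\nabla^2f(u)u=(1-p)N(u)<0$. Hence it is nonsingular with one negative eigenvalue. Finally, $f(u)\ge(\frac12-\frac1{p+1})\omega_0u_0^{p+1}\ge c$, and undoing the scaling multiplies $f$ by $\tau^{d-2-2\beta}$. ■

It remains to exhibit meshes to which this result applies.

**Theorem 6.2** *If $p>p_{\mathcal D}$, then for some $K$, depending on $\mathcal D$ and $p$, there are monotone $K$-meshes with $\tau\to0$ that carry positive, nondegenerate critical points of Morse index one with $f(u)\to\infty$ and $\|\nabla u\|\to\infty$.*

*Proof.* Let $x_*$ be a point where $\alpha$ is attained. Take the cubes of a grid of side $\tau/\sqrt d$ that meet $\mathcal D$. Since $\mathcal D$ is Lipschitz, some cube $Q$ within $O(\tau)$ of $x_*$ does not touch their union. Add $Q$ and a shortest chain of cubes, adjacent along facets, that connects it to the union. Subdivide all cubes barycentrically.

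Each simplex is spanned by a path of mutually orthogonal edges parallel to the axes. Hence $a_{ij}\le-c\tau^{d-2}$ for edges parallel to the axes, and $a_{ij}=0$ for other edges. Every interior node is joined to the center of a cube by at most $d$ such edges through interior nodes. The centers of adjacent cubes are joined through their common facet. Any two points of $\mathcal D$ are connected in $\mathcal D$ by a curve of length comparable to their distance, so the mesh is monotone.

The cube $Q$ has two adjacent facets on $\partial\mathcal D_\tau$, and therefore contains a convex pair. Theorem 6.1 applies, and $d-2-2\beta<0$. ■

On a polygon the meshes can be made to fit the boundary exactly. Refine an acute triangulation [6] uniformly, and consider the sharpest corner. If it belongs to one triangle, flip the opposite edge. If it belongs to several, move their common vertex slightly inward, so that they remain acute, and fill the gap with two triangles. Either change preserves monotonicity and creates a convex pair.

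## 7 Spurious Mountain Passes on Uniform Grids

The meshes of Section 6 depend on $p$. We now show that standard meshes also carry spurious mountain passes.

Divide a square into $M\times M$ cells of side $\delta$, and label the nodes by $(i,j)$, starting from $(0,0)$ at a corner. For any choice of diagonals, $A$ is the five-point stencil

$$(Az)_{ij}=4z_{ij}-z_{i-1,j}-z_{i+1,j}-z_{i,j-1}-z_{i,j+1}.$$

Parallel diagonals give $\omega_{ij}=\delta^2$, which is the usual difference scheme. In the Union Jack mesh the diagonals pass through the nodes with $i+j$ even. Then $\omega_{ij}=\frac43\delta^2\chi_{ij}$, where $\chi_{ij}=1$ for $i+j$ even and $\chi_{ij}=\frac12$ otherwise.

Define a symmetric function $Z$ on the lattice quadrant by $Z=0$ on the axes, $Z_{11}=1$, the values in the table below for $3\le i+j\le6$, and

$$Z_{ij}=\frac{10\,ij}{(i^2+j^2+3)^2},\qquad i+j\ge7.$$

Away from $(1,1)$ we have $Z\le0.428$.

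**Lemma 7.1** *The inequality $(AZ)_{ij}>3.3\,\chi_{ij}Z_{ij}^3$ holds for all $i,j\ge1$ with $(i,j)\ne(1,1)$.*

*Proof.* The cases with $i+j\le7$ are listed below, with $AZ$ rounded down and the right side rounded up.

| $(i,j)$ | $Z$ | $AZ$ | $3.3\chi Z^3$ |
|---|---|---|---|
| (1,2) | 0.428 | 0.13200 | 0.12937 |
| (1,3) | 0.200 | 0.02800 | 0.02640 |
| (2,2) | 0.380 | 0.18400 | 0.18108 |
| (1,4) | 0.104 | 0.00400 | 0.00186 |
| (2,3) | 0.240 | 0.02300 | 0.02281 |
| (1,5) | 0.060 | 0.00084 | 0.00072 |
| (2,4) | 0.152 | 0.01328 | 0.01159 |
| (3,3) | 0.205 | 0.03387 | 0.02843 |
| (1,6) | 3/80 | 0.00018 | 0.00009 |
| (2,5) | 25/256 | 0.00415 | 0.00154 |
| (3,4) | 15/98 | 0.01506 | 0.00592 |

For $i+j\ge8$, set $y=i^2+j^2+4$ and $t=1/y\le1/36$. A direct computation gives

$$\frac{(AZ)_{ij}}{10\,ij}=\frac4{(y-1)^2}-g(4i^2)-g(4j^2),\qquad g(\xi)=\frac{2(y^2-4y+\xi)}{(y^2-\xi)^2}.$$

The power series of $g$ has positive coefficients, and the coefficient of $\xi^2$ is $(10-24t)t^6$. Hence

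$$g(4i^2)+g(4j^2)\le g(0)+g(4y-16)-(320-768t)\,i^2j^2t^6.$$

Here $g(0)=(2-8t)t^2$ and

$$g(4y-16)=2t^2\,\frac{1+8t-128t^3-256t^4}{(1+64t^3)^2}\le2t^2(1+8t-256t^3).$$

Since $(1-t)^{-2}\ge1+2t+3t^2+4t^3$, we obtain

$$\frac{(AZ)_{ij}}{10\,ij}\ge(12+528t)t^4+(320-768t)\,i^2j^2t^6.$$

On the other hand, $(1-t)^{-6}\le1+7t$ gives $3.3Z_{ij}^3/(10\,ij)\le330(1+7t)\,i^2j^2t^6$. As $i^2j^2t^2\le\frac14$, it suffices that $12+528t>(10+3078t)/4$. This holds for $t\le1/36$. ■

**Theorem 7.2** *Let $M\ge4$. Consider either $p=3$ on the Union Jack mesh, or $p\ge4$ with parallel diagonals. Then $f$ has a positive, nondegenerate critical point $u$ of Morse index one with*

$$3.1\le\omega_{11}u_{11}^{p-1}\le3.5,\qquad u_{ij}\le u_{11}Z_{ij}.$$

*In particular, as $\delta\to0$, $f(u)\to\infty$ while $u\to0$ uniformly away from the corner.*

*Proof.* Let $\bar\lambda=3.3$ in the first case and $\bar\lambda=3.5$ in the second. For $0\le\lambda\le\bar\lambda$, consider

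$$z_{11}=1,\qquad(Az)_{ij}=\lambda\,\frac{\omega_{ij}}{\omega_{11}}\,z_{ij}^p\quad\text{at all other interior nodes}.\tag{7.1}$$

By Lemma 7.1, the restriction of $Z$ to the interior nodes is a strict supersolution. In the second case we use $3.5\cdot0.428<1.65$. Monotone iteration gives a solution with $0<z\le Z$.

Let $H$ be the linearization of (7.1) at any solution in $[0,Z]$, acting on the nodes other than $(1,1)$. By convexity, $H(Z-z)>0$. Since $H$ is symmetric with nonpositive off-diagonal entries, it is positive definite and $H^{-1}\ge0$. If $z'$ is another solution in $[0,Z]$, convexity gives $H(z'-z)\ge0$, so $z'\ge z$. Exchanging the roles shows that the solution is unique in $[0,Z]$. By compactness it is continuous in $\lambda$.

The function $\psi(\lambda)=4-z_{12}-z_{21}-\lambda$ is positive for $\lambda\le3.1$, because $Z_{12}=0.428$. We claim that $\psi(\bar\lambda)\le0$. In the second case this follows from $z_{12},z_{21}\ge\frac14$. In the first, consider the symmetric function $y\le Z$ with $y_{11}=1$,

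$$(y_{12},y_{22},y_{13},y_{23},y_{33})=\frac{0.35}{22}\,(22,14,7,6,3),$$

and all other values zero. We have $(Ay)_{12}<0.066<1.65\,y_{12}^3$, and $Ay\le0$ at the nodes with $i+j\ge4$. Thus $y$ is a subsolution at $\bar\lambda$. Iterating from $y$ and using uniqueness gives $z_{12},z_{21}\ge0.35$, which proves the claim.

At a zero $\lambda$ of $\psi$, the function $u=(\lambda/\omega_{11})^{1/(p-1)}z$ is a critical point of $f$. Its Hessian restricts to $H$ on a hyperplane and is negative in the direction $u$, so it is nonsingular with index one. Finally, $f(u)\ge c\,\omega_{11}u_{11}^{p+1}\ge c\,\delta^{-2\beta}$. At a node at distance $r$ from the corner, $u\le C\delta^{2-\beta}r^{-2}$, and $\beta\le1$. ■

The critical points of Sections 6 and 7 pass the index test and have the expected sign, but on fine meshes they lie far above the level $\gamma$. We do not suggest that the solutions reported in [19] are of this kind. For $p>p_{\mathcal D}$ the index test needs a supplement, and Lemma 2.1 provides one: since $\|\nabla u\|^2$ is a fixed multiple of $f(u)$ at a critical point, it is enough that the critical values remain bounded under refinement.

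## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] A. Ambrosetti and P. H. Rabinowitz, *Dual variational methods in critical point theory and applications*, J. Funct. Anal., 14 (1973), pp. 349–381.

[3] A. Bahri and P.-L. Lions, *Solutions of superlinear elliptic equations and their Morse indices*, Comm. Pure Appl. Math., 45 (1992), pp. 1205–1215.

[4] H. Brezis and R. E. L. Turner, *On a class of superlinear elliptic problems*, Comm. Partial Differential Equations, 2 (1977), pp. 601–614.

[5] C. J. Budd, A. R. Humphries, and A. J. Wathen, *The finite element approximation of semilinear elliptic partial differential equations with critical exponents in the cube*, SIAM J. Sci. Comput., 20 (1999), pp. 1875–1904.

[6] Yu. D. Burago and V. A. Zalgaller, *Polyhedral embedding of a net*, Vestnik Leningrad. Univ., 15 (1960), pp. 66–80.

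[7] H. Chen, B. Hua, and F. Zhou, *On positive solutions of Lane-Emden equations on the integer lattice graphs*, arXiv:2510.08947, 2025.

[8] N. Garay and J. Novoa, *Failure of the subcritical Liouville property for the Lane–Emden equation on $\mathbb Z^d$*, arXiv:2612.03397, 2026.

[9] B. Gidas and J. Spruck, *A priori bounds for positive solutions of nonlinear elliptic equations*, Comm. Partial Differential Equations, 6 (1981), pp. 883–901.

[10] C. Hauser, *Existence Results and A Priori Bounds for Positive Solutions of Discrete Nonlinear Elliptic Equations*, dissertation, Karlsruhe Institute of Technology, 2019.

[11] J. Horák, P. J. McKenna, and W. Reichel, *Very weak solutions with boundary singularities for semilinear elliptic Dirichlet problems in domains with conical corners*, J. Math. Anal. Appl., 352 (2009), pp. 496–514.

[12] D. Jerison and C. E. Kenig, *Boundary behavior of harmonic functions in non-tangentially accessible domains*, Adv. Math., 46 (1982), pp. 80–147.

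[13] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[14] V. Kondratiev, V. Liskevich, and V. Moroz, *Positive solutions to superlinear second-order divergence type elliptic equations in cone-like domains*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 22 (2005), pp. 25–43.

[15] A. S. Lewis and C. H. J. Pang, *Level set methods for finding critical points of mountain pass type*, Nonlinear Anal., 74 (2011), pp. 4058–4082.

[16] X. Liu, H. Chen, and C. Ortner, *Convergence of the discrete minimum energy path*, arXiv:2204.07467, 2022.

[17] P. J. McKenna and W. Reichel, *A priori bounds for semilinear equations and a new class of critical exponents for Lipschitz domains*, J. Funct. Anal., 244 (2007), pp. 220–246.

[18] P. J. McKenna, W. Reichel, and A. Verbitsky, *Mesh-independent a priori bounds for nonlinear elliptic finite difference boundary value problems*, arXiv:1404.2386, 2014.

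[19] J. J. Moré and T. S. Munson, *Computing mountain passes*, Preprint ANL/MCS-P957-0502, Argonne National Laboratory, 2002.

[20] B. Van Koten and M. Luskin, *Stability and convergence of the string method for computing minimum energy paths*, arXiv:1807.06094, 2018.

[21] A. Verbitsky, *Positive Solutions for the Discrete Nonlinear Schrödinger Equation: A Priori Estimates and Convergence*, dissertation, Karlsruhe Institute of Technology, 2014.

[22] M. I. Weinstein, *Nonlinear Schrödinger equations and sharp interpolation estimates*, Comm. Math. Phys., 87 (1983), pp. 567–576.

[23] M. I. Weinstein, *Excitation thresholds for nonlinear localized modes on lattices*, Nonlinearity, 12 (1999), pp. 673–691.
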